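# Vanishing averaging in products of nonexpansive mappings: weak convergence, optimal residual rates and the viscosity limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bnouhachem, Ansari and Yao test their viscosity algorithm on products $S_n$ of relaxations $(1-\delta_{n,i})I+\delta_{n,i}T_i$ of $N\ge2$ nonexpansive mappings, with $\delta_{n,i}\to1$. We ask whether such products still detect common fixed points in a Hilbert space. Suppose that a common fixed point exists and that the parameters of the different factors are comparable. Put $\mu_n=\delta_{n,1}(1-\delta_{n,1})$ and $\sigma_n=\mu_0+\dots+\mu_n$. We prove that weak convergence of $x_{n+1}=S_nx_n$ to a common fixed point is guaranteed if and only if $\sigma_n\to\infty$. If, in addition, $\delta_{n,i}\ge1/2$ and $1-\delta_{n,i}$ has relative increments $O(1/n)$, then $\|x_n-T_ix_n\|=o((\mu_n^2\sigma_n)^{-1/4})$, and this estimate is optimal among bounded rates. For $1-\delta_{n,i}=\frac12(n+1)^{-a}$, $a\ge0$, weak convergence is therefore guaranteed exactly when $a\le1$, but vanishing of the residuals exactly when $a\le1/3$. Finally, we identify the strong limit of the viscosity algorithm when the ratios of $1-\delta_{n,i}$ to the viscosity parameter have finite limits. With the published test parameters, this limit need not be a common fixed point.

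**Key Words and Phrases:** Nonexpansive mapping, averaged mapping, common fixed point, asymptotic regularity, hierarchical fixed point problem.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 47J26.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T$. Let $T_1,\dots,T_N:C\to C$ be nonexpansive, where $N\ge2$. We seek a point of $\Omega=\bigcap_iF(T_i)$, that is, a zero of the residual
$$r(x)=\max_{1\le i\le N}\|x-T_ix\|.$$
Many methods for this problem use the products
$$S_n=T_{n,N}\cdots T_{n,1},\qquad T_{n,i}=(1-\delta_{n,i})I+\delta_{n,i}T_i,\qquad\delta_{n,i}\in(0,1),\tag{1.1}$$
because $F(S_n)=\Omega$ whenever $\Omega\neq\emptyset$. The unrelaxed product $S=T_N\cdots T_1$ may have many more fixed points.

Buong and Duong [7] combined (1.1) with the steepest-descent method, keeping the parameters away from $0$ and $1$. Bnouhachem, Ansari and Yao [6] proposed a two-step viscosity algorithm without this restriction, and ran their experiments with
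$$\delta_{n,i}=\frac{n+i}{n+i+1}.\tag{1.2}$$
For this choice every $S_n$ has the right fixed points, while the limit $S$ may not. This raises the question studied here: *how fast may the averaging vanish before the products lose track of $\Omega$?*

For one mapping the answer is classical. If $F(T)\ne\emptyset$, $x_{n+1}=(1-\delta_n)x_n+\delta_nTx_n$ and $\sigma_n=\sum_{k\le n}\delta_k(1-\delta_k)\to\infty$, then $\|x_n-Tx_n\|\to0$ (Groetsch [12]) and $\{x_n\}$ converges weakly (Reich [13]). The residual is $O(\sigma_n^{-1/2})$; see Cominetti, Soto and Vaisman [10].

For several mappings, the standard weak convergence theorems keep the parameters away from $0$ and $1$; see [1, 3]. Under divergent series conditions, Bauschke and Borwein [3] obtained a weak cluster point in the solution set. Combettes and Yamada [9, Theorem 3.5] allowed arbitrary averaging constants, and obtained weak convergence provided that every weak cluster point is a solution. Baillon, Combettes and Cominetti [2] studied the fixed points of (1.1) in the opposite limit, where the parameters tend to $0$.

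Concerning rates, Reich and Zalas [14, Theorem 3.2] proved that $r(x_n)=o(n^{-1/4})$ for cyclic projections onto convex sets with a common point. For subspaces they found the sharp rate $o(n^{-1/2})$.

In this paper we show that the theorems of Groetsch and Reich have different thresholds for products. For comparable parameters, the divergent series condition still gives weak convergence to a point of $\Omega$ (Theorem 3.1). For comparable parameters that are also at least $1/2$ and regular, we determine the optimal rate of $r(x_n)$ and the exact condition for $r(x_n)\to0$ (Theorem 3.2 and Corollary 3.1). This condition fails for (1.2). The same theorem shows that the exponent $1/4$ is sharp for two firmly nonexpansive mappings. Lastly, when the averaging vanishes in proportion to the viscosity, the algorithm of [6] converges strongly to the solution of a variational inequality over $F(S)$ (Theorem 3.3). It follows that [6, Theorem 3.1] needs an additional hypothesis.

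## 2. Preliminaries

The following standard facts will be used; see [4] for the first three lemmas.

**Lemma 2.1.** *For $x,y\in H$ and $t\in[0,1]$,*

(i) $\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2$;

(ii) $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.

**Lemma 2.2.** *Let $T:C\to C$ be nonexpansive. Then $F(T)$ is closed and convex. If $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x\in F(T)$.*

**Lemma 2.3.** *Let $\emptyset\ne D\subset H$. If $\|x_n-p\|$ is nonincreasing for each $p\in D$ and all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly.*

**Lemma 2.4.** (Kirszbraun–Valentine [15]) *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.5.** [16] *Let $a_n\ge0$ and $a_{n+1}\le(1-\upsilon_n)a_n+\upsilon_n\xi_n$, where $\upsilon_n\in(0,1)$, $\sum\upsilon_n=\infty$ and $\limsup\xi_n\le0$. Then $a_n\to0$.*

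## 3. Main Results

We first study the products without viscosity. Put
$$\varepsilon_{n,i}=1-\delta_{n,i},\qquad\mu_n=\delta_{n,1}\varepsilon_{n,1},\qquad\sigma_n=\sum_{k=0}^n\mu_k,\qquad q(x)=\|x-Sx\|.$$
The function $q$ is $2$-Lipschitz, and $q(Sx)\le q(x)$.

**Algorithm 3.1.** Assume that $\Omega\neq\emptyset$. Given $x_0\in C$, let
$$x_{n+1}=S_nx_n,\qquad n\ge0.$$
We consider the following conditions, in which $K\ge1$ is a constant:

(a) $\delta_{n,i}\le K\delta_{n,j}$ and $\varepsilon_{n,i}\le K\varepsilon_{n,j}$ for all $n,i,j$;

(b) $\sigma_n\to\infty$;

(c) $\delta_{n,i}\ge1/2$ and $|\varepsilon_{n+1,i}-\varepsilon_{n,i}|\le K\varepsilon_{n,i}/(n+1)$ for all $n,i$.

Condition (a) is automatic when $\delta_{n,i}$ does not depend on $i$. The parameters (1.2) satisfy all three conditions. In this section, $M$ denotes a positive constant that depends only on $N$ and $K$ and may change from line to line.

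**Lemma 3.1.** *For $d\in[0,1]^N$, let $S^d$ be the product (1.1) with parameters $d_1,\dots,d_N$. Let $x\in C$.*

(i) *We have $\|S^dx-x\|\le Nr(x)$ and $\|S^dx-S^{d'}x\|\le2N^2\max_i|d_i-d_i'|\,r(x)$.*

(ii) *If (a) holds and $p\in\Omega$, then $\mu_nr(x)^2\le M(\|x-p\|^2-\|S_nx-p\|^2)$.*

*Proof.* Put $u_0=x$, $u_i=(1-d_i)u_{i-1}+d_iT_iu_{i-1}$ and $e_i=\|u_{i-1}-T_iu_{i-1}\|$. Each factor is nonexpansive and moves $x$ by at most $r(x)$, so $\|u_i-x\|\le i\,r(x)$. Hence $e_i\le2\|u_{i-1}-x\|+r(x)\le2Nr(x)$. If $u_i'$ corresponds to $d'$, then
$$\|u_i-u_i'\|\le\|u_{i-1}-u_{i-1}'\|+|d_i-d_i'|e_i.$$
This proves (i).

Next, $\|x-T_ix\|\le2\|x-u_{i-1}\|+e_i\le2\sum_je_j$. For $d_i=\delta_{n,i}$, Lemma 2.1(i) and (a) give
$$\|u_i-p\|^2\le\|u_{i-1}-p\|^2-K^{-2}\mu_ne_i^2.$$
Summing over $i$ proves (ii). □

For the sequence of Algorithm 3.1, write $r_n=r(x_n)$ and $E_n=\sum_{k\ge n}\mu_kr_k^2$.

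**Lemma 3.2.** *Under (a) and (b),*

(i) *$\|x_n-p\|$ is nonincreasing and $E_0\le M\|x_0-p\|^2$ for every $p\in\Omega$;*

(ii) *$E_n\to0$ and $\liminf r_n=0$;*

(iii) *$\|x_{n+1}-w\|\le\|x_n-w\|+M\mu_nr_n$ for every $w\in F(S)$;*

(iv) *$q(x_n)\to0$.*

*Proof.* Lemma 3.1(ii) gives (i), and (ii) follows from (i) and (b).

Put $V_n=S$ if $\delta_{n,1}\ge1/2$, and $V_n=I$ otherwise. In the first case all $\varepsilon_{n,i}$ are at most $2K\mu_n$, and in the second case all $\delta_{n,i}$ are. By Lemma 3.1(i),
$$\|x_{n+1}-V_nx_n\|\le M\mu_nr_n.$$
This implies (iii), and also $q(x_{n+1})\le q(x_n)+M\mu_nr_n$. Since $q(x_n)\le Nr_n$, squaring gives $q(x_{n+1})^2\le q(x_n)^2+M\mu_nr_n^2$. Thus
$$q(x_n)^2\le N^2r_k^2+ME_k\qquad(n\ge k),$$
and (iv) follows from (ii). □

The usual proof of weak convergence starts from $r_n\to0$, which can fail here. We use a stopping argument instead.

**Theorem 3.1.** *Assume (a). If (b) holds, then the sequence of Algorithm 3.1 converges weakly to a point of $\Omega$. If (b) fails, this conclusion fails for some linear isometries of the plane and some initial point.*

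*Proof.* Assume (b), and let $x_{n_j}\rightharpoonup w$. By Lemmas 3.2(iv) and 2.2, $w\in F(S)$. Put $\zeta_j=E_{n_j}^{1/2}+1/j$, and let $m_j$ be the first index $m\ge n_j$ with $r_m\le\zeta_j$. It exists by Lemma 3.2(ii). Since $r_k>\zeta_j$ for $n_j\le k<m_j$,
$$\sum_{k=n_j}^{m_j-1}\mu_kr_k\le\frac{E_{n_j}}{\zeta_j}\le\zeta_j\to0.$$
Lemma 3.2(iii) now yields
$$\|x_{m_j}-w\|\le\|x_{n_j}-w\|+o(1).\tag{3.1}$$

Passing to a subsequence, let $x_{m_j}\rightharpoonup p$. As $r_{m_j}\to0$, we have $p\in\Omega$, so $\ell=\lim_n\|x_n-p\|^2$ exists. Expanding the squares about $p$, we obtain
$$\|x_{m_j}-w\|^2\to\ell+\|p-w\|^2,\qquad\|x_{n_j}-w\|^2\to\ell-\|p-w\|^2.$$
By (3.1), $w=p\in\Omega$. Lemma 2.3 gives weak convergence.

If (b) fails, let $T_1$ be a rotation through a right angle and let the other mappings be the identity. Then $\Omega=\{0\}$ and $\|x_{n+1}\|^2=(1-2\mu_n)\|x_n\|^2$. Since $\mu_n\le1/4$ and $\sum\mu_n<\infty$, we have $x_n\not\to0$ whenever $x_0\neq0$. □

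**Theorem 3.2.** *Assume (a), (b) and (c).*

(i) *The sequence of Algorithm 3.1 satisfies*
$$r(x_n)\le\frac{M\operatorname{dist}(x_0,\Omega)}{(\mu_n^2\sigma_n)^{1/4}}\qquad\text{and}\qquad(\mu_n^2\sigma_n)^{1/4}\,r(x_n)\to0.$$

(ii) *Let $\{\omega_n\}$ be a bounded positive sequence with $\liminf(\mu_n^2\sigma_n)^{1/4}\omega_n=0$. Then there are nonexpansive self-mappings $T_1,\dots,T_N$ of a separable Hilbert space, with $\Omega=\{0\}$, and an initial point such that $\limsup r(x_n)/\omega_n>0$.*

*Proof.* Part (ii) is proved in Example 4.1. For (i), put $s_n=\|x_{n+1}-x_n\|$. By Lemma 3.1(i), (a) and (c),
$$s_{n+1}\le s_n+\|S_{n+1}x_n-S_nx_n\|\le s_n+\frac{M\mu_nr_n}{n+1}.$$
For $k\le n$, the bound $s_k\le Nr_k$ and the Cauchy–Schwarz inequality therefore give
$$s_n\le Nr_k+M\Big(\frac{E_k}{k+1}\Big)^{1/2}.\tag{3.2}$$

Let $m=m(n)$ be the least index with $\sigma_m\ge\sigma_n/2$. Then $m(n)\to\infty$ and $\sum_{k=m}^n\mu_k\ge\sigma_n/2$. Hence some $k\in[m,n]$ satisfies $r_k^2\le2E_m/\sigma_n$. For this $k$ we also have $k+1\ge\sigma_k\ge\sigma_n/2$, so (3.2) gives $s_n\le M(E_m/\sigma_n)^{1/2}$.

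We pass from increments to residuals as in [14, Lemma 3.1]. For $p\in\Omega$, Lemma 3.1(ii) yields
$$\mu_nr_n^2\le M\|x_0-p\|\,s_n\le M\|x_0-p\|\,(E_{m(n)}/\sigma_n)^{1/2}.$$
Both assertions follow from Lemma 3.2(i) and (ii). □

Combining (i) with the case $\omega_n\equiv1$ of (ii), we obtain the counterpart of Groetsch's theorem.

**Corollary 3.1.** *Assume (a), (b) and (c). Then $r(x_n)\to0$ for all Hilbert spaces and all data of Algorithm 3.1 if and only if $\liminf\mu_n^2\sigma_n>0$.*

We now restore the viscosity term. Let $f:C\to C$ be a contraction with coefficient $\tau\in[0,1)$.

**Algorithm 3.2.** [6] Given $x_0\in C$, let
$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)S_nx_n,\\ x_{n+1}=\alpha_nf(y_n)+\beta_ny_n+\gamma_nS_ny_n,\end{cases}$$
where $\alpha_n,\beta_n,\gamma_n\in(0,1)$ have sum $1$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\beta_n\to\beta\in(0,1)$.

Write $U_0=I$ and $U_i=T_i\cdots T_1$. The next theorem does not use (a)–(c), and it allows $\Omega=\emptyset$.

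**Theorem 3.3.** *Suppose that $F(S)\neq\emptyset$ and $\varepsilon_{n,i}/\alpha_n\to c_i\in[0,\infty)$ for each $i$. Then the sequence of Algorithm 3.2 converges strongly to the unique $z\in F(S)$ such that*
$$\langle z-f(z),z-v\rangle+(2-\beta)\sum_{i=1}^Nc_i\langle U_iz-U_{i-1}z,\,U_iz-U_iv\rangle\le0,\quad\forall v\in F(S).\tag{3.3}$$

*Proof.* First, we solve (3.3). For $\mathbf u=(u_1,\dots,u_N)\in C^N$ put $u_0=u_N$. The mapping $\mathbf T\mathbf u=(T_iu_{i-1})_{i=1}^N$ is nonexpansive on $C^N$. Hence
$$Z=F(\mathbf T)=\{(U_1v,\dots,U_Nv):v\in F(S)\}$$
is nonempty, closed and convex. Define a Lipschitz mapping $G:Z\to H^N$ by
$$G\mathbf u=(2-\beta)\big(c_i(u_i-u_{i-1})\big)_{i=1}^N+(0,\dots,0,u_N-f(u_N)).$$

Let $\mathbf u,\mathbf v\in Z$ and $\mathbf d=\mathbf u-\mathbf v$. We have $\|d_i\|\le\|d_{i-1}\|$ cyclically, so all these norms are equal. Thus $\langle d_i-d_{i-1},d_i\rangle\ge0$ for each $i$, and
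$$\langle G\mathbf u-G\mathbf v,\mathbf d\rangle\ge(1-\tau)\|d_N\|^2=\frac{1-\tau}{N}\|\mathbf d\|^2.$$
Consequently $P_Z(I-tG)$ is a contraction of $Z$ for small $t>0$, where $P_Z$ is the metric projection. Its fixed point $\mathbf z$ is the unique solution in $Z$ of
$$\langle G\mathbf z,\mathbf v-\mathbf z\rangle\ge0,\quad\forall\mathbf v\in Z.\tag{3.4}$$
This is (3.3), with $z=z_N$ and $z_i=U_iz$.

Next, we estimate one application of $S_n$. For $u\in C$,
$$T_{n,i}u-z_i=(T_{n,i}u-T_{n,i}z_{i-1})-\varepsilon_{n,i}(z_i-z_{i-1}).$$
The triangle inequality gives $\|S_nx-z\|\le\|x-z\|+O(\alpha_n)$, uniformly in $x$. Therefore
$$\|x_{n+1}-z\|\le(1-(1-\tau)\alpha_n)\|x_n-z\|+O(\alpha_n),$$
and $\{x_n\}$ and $\{y_n\}$ are bounded. Using Lemma 2.1(ii) in place of the triangle inequality, we get
$$\|S_nx-z\|^2\le\|x-z\|^2-2\sum_{i=1}^N\varepsilon_{n,i}\langle z_i-z_{i-1},\,T_{n,i}\cdots T_{n,1}x-z_i\rangle.\tag{3.5}$$
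By Lemma 3.1(i), $T_{n,i}\cdots T_{n,1}\to U_i$ uniformly on bounded sets.

We claim that $q(x_n)\to0$. The mapping $W=\beta S+(1-\beta)S^2$ is nonexpansive, and $x_{n+1}-Wx_n\to0$. Hence $x_{n+k}-W^kx_n\to0$ for each fixed $k$. Moreover,
$$q(Wx)\le\|Wx-S^2x\|+\|Sx-Wx\|=q(Sx)\le q(x),$$
and Lemma 2.1(i) gives $\|Wx-z\|^2\le\|x-z\|^2-\beta(1-\beta)q(Sx)^2$. Iterating, we find $k\beta(1-\beta)q(W^kx)^2\le\|x-z\|^2$. Thus $\limsup_nq(x_n)=O(k^{-1/2})$ for every $k$, which proves the claim. In particular, $y_n-x_n\to0$ and $x_{n+1}-Sx_n\to0$.

Finally, put $\mathbf u_n=(U_1x_n,\dots,U_Nx_n)$ and $\Lambda_n=\sum_ic_i\langle z_i-z_{i-1},U_ix_n-z_i\rangle$. Applying (3.5) at $x_n$ and at $y_n$, we obtain
$$\|y_n-z\|^2\le\|x_n-z\|^2-2\alpha_n\Lambda_n+o(\alpha_n),$$
$$\|S_ny_n-z\|^2\le\|y_n-z\|^2-2\alpha_n\Lambda_n+o(\alpha_n).$$
By Lemma 2.1(ii) and convexity,
$$\|x_{n+1}-z\|^2\le(\alpha_n\tau^2+\beta_n)\|y_n-z\|^2+\gamma_n\|S_ny_n-z\|^2+2\alpha_n\langle f(z)-z,x_{n+1}-z\rangle.\tag{3.6}$$
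Since $1+\gamma_n\to2-\beta$, these inequalities combine to give
$$\|x_{n+1}-z\|^2\le(1-(1-\tau^2)\alpha_n)\|x_n-z\|^2-2\alpha_n\langle G\mathbf z,\mathbf u_n-\mathbf z\rangle+o(\alpha_n).$$
As $\|\mathbf u_n-\mathbf T\mathbf u_n\|\le q(x_n)\to0$, all weak cluster points of $\{\mathbf u_n\}$ lie in $Z$. By (3.4), $\liminf\langle G\mathbf z,\mathbf u_n-\mathbf z\rangle\ge0$. Lemma 2.5 gives $x_n\to z$. □

**Remark 3.1.** Limits that depend on the ratio of two vanishing parameters are known for hierarchical schemes with a prescribed auxiliary mapping; see Cianciaruso et al. [8]. In (3.3) the additional operator comes from the factorization of $S$. It vanishes on $\Omega$, so $z\in\Omega$ if and only if the fixed point of $P_{F(S)}f$ lies in $\Omega$.

## 4. Examples

The first example proves Theorem 3.2(ii). The method of prescribing an orbit and extending by Lemma 2.4 goes back to Genel and Lindenstrauss [11]. Orbits of the form $\rho_n\Phi(t_n)$, with $\Phi$ a curve of translates, were used for one mapping by Bauschke and Tung [5]. Here the orbit repeatedly crosses regions where $T_1$ is far from the identity, and it crosses them so quickly that the averaging removes little of its norm.

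**Example 4.1.** Assume (a)–(c), and let $\{\omega_n\}$ be as in Theorem 3.2(ii). We may suppose that $\omega_n\le1$. Let $H=L^2(\mathbb R;\mathbb C)$, regarded as a real Hilbert space, and let $T_i=I$ for $i\ge3$. Write
$$\varepsilon_n=\varepsilon_{n,1},\qquad\eta_n=\varepsilon_{n,2},\qquad\lambda_n=1-\eta_n.$$
Note that $\mu_n\le\varepsilon_n\le2\mu_n$.

*Step 1: the curve.* Fix a smooth even function $\phi\ge0$ of norm one, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$. The curve $\Phi(t)=\phi(\cdot-t)$ in $H$ has bounded derivatives of every order.

The sets $\{\phi>s\}$, $s>0$, are centered intervals, and the overlap of two intervals does not increase as their centers separate. Integrating over the levels shows that $\|\Phi(t)-\Phi(t')\|$ is a nondecreasing function of $|t-t'|$. Since $\Phi'\neq0$, there is $c_0\in(0,1]$ with
$$\|\Phi(t)-\Phi(t')\|\ge c_0|t-t'|\qquad(|t-t'|\le3).$$
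Put $\kappa=c_0/24$.

*Step 2: the mesh.* Choose $n_1<n_2<\cdots$ with $\omega_{n_j}^2\varepsilon_{n_j}\sigma_{n_j}^{1/2}\le4^{-j}$, and define
$$g(s)=\sum_{j\ge1}2^{-j}\sigma_{n_j}^{1/4}(s+\sigma_{n_j})^{-3/4},\qquad h_n=g(\sigma_n).$$
The $j$-th term has norm $2^{-j}\sqrt2$ in $L^2(0,\infty)$. Thus $g$ is decreasing and square integrable, and $\sum\mu_nh_n^2\le\int_0^\infty g^2$. Also $h_{n_j}\ge2^{-j-1}\sigma_{n_j}^{-1/2}$. Hence
$$h_n\downarrow0,\qquad\sum_n\varepsilon_nh_n^2<\infty,\qquad\omega_{n_j}^2\varepsilon_{n_j}/h_{n_j}\le2^{1-j}.\tag{4.1}$$
Since $s^{3/4}g(s)$ is nondecreasing,
$$\frac1{n+1}\le\frac1{\sigma_n}=o(h_n),\qquad1\ge\frac{h_{n+1}}{h_n}\ge\frac{\sigma_n}{\sigma_{n+1}}\ge1-\frac1{\sigma_n}.\tag{4.2}$$

Call a positive sequence $\{a_n\}$ *slow* if $a_{n+1}/a_n=1+o(h_n)$. By (4.2) and (c), the sequences $h_n,\varepsilon_n,\eta_n,1-\varepsilon_n,\lambda_n$ are slow. So are their products and quotients.

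Let $t_0=0$ and $t_{n+1}=t_n+\lambda_nh_n$. Then $h_n/2\le t_{n+1}-t_n\le h_n$, and $t_n\to\infty$ by (4.2).

*Step 3: the first mapping.* Define
$$\psi(s)=\sup_j\omega_{n_j}e^{-\kappa|s-t_{n_j}|},\qquad T_1x=e^{\mathrm i\psi}x.$$
We have $0<\psi\le1$ and $\psi(s)\le e^{\kappa|s-s'|}\psi(s')$. The mapping $T_1$ is a linear isometry with $F(T_1)=\{0\}$.

Put $b_n=\varepsilon_n(h_n^2+\psi(t_n)^2)$. We claim that
$$\sum_nb_n<\infty,\qquad b_n=o(h_n),\qquad\Big|\log\frac{b_{n+1}}{b_n}\Big|\le3\kappa(t_{n+1}-t_n)\ \text{ for large }n.\tag{4.3}$$
The last property holds for each of the two summands of $b_n$, and hence for their sum. Since $\varepsilon_n/h_n$ is slow, there is $B>0$ such that
$$\varepsilon_n/h_n\le Be^{\kappa|t_n-t_m|}\varepsilon_m/h_m\qquad\text{for all }m,n.$$
Taking $m=n_j$ and using (4.1), we get
$$\varepsilon_n\psi(t_n)^2\le Bh_n\sum_j2^{1-j}e^{-\kappa|t_n-t_{n_j}|}.$$
The sum on the right tends to $0$ by dominated convergence. Comparison with an integral gives $\sum_nh_ne^{-\kappa|t_n-t|}\le4e^{\kappa h_0}/\kappa$ for every $t$. Together with (4.1), this proves (4.3).

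*Step 4: the orbit.* Let $\theta_n=Ab_n$, where $A\ge1$ will be fixed below. For large $n$, define
$$\rho_n=\prod_{k\ge n}(1-\lambda_k\theta_k)^{-1},\quad x_n=\rho_n\Phi(t_n),\quad y_n=T_{n,1}x_n,\quad w_n=\frac{x_{n+1}-\eta_ny_n}{\lambda_n}.$$
By (4.3), $\rho_n$ is slow and decreases to $1$, so $\rho_n\le2$ for large $n$. We shall have $S_nx_n=x_{n+1}$ provided that $T_2y_n=w_n$.

Put $t_n'=t_n+h_n$ and $v_n=\rho_n\Phi(t_n')$. With square brackets denoting divided differences,
$$\Phi(t_{n+1})-\eta_n\Phi(t_n)=\lambda_n\Phi(t_n')-\lambda_n\eta_nh_n^2\,\Phi[t_n,t_{n+1},t_n'],$$
$$\Phi(t_{n+1})=\Phi(t_n')-\eta_nh_n\,\Phi[t_{n+1},t_n'].$$
We also have $\rho_{n+1}=(1-\lambda_n\theta_n)\rho_n$ and $y_n=(\varepsilon_n+(1-\varepsilon_n)e^{\mathrm i\psi})x_n$. Substitution gives
$$\operatorname{Re}(e^{-\mathrm i\psi}y_n)=x_n-P_n,\qquad w_n=(1-\theta_n)v_n+Q_n-\mathrm iR_n.\tag{4.4}$$
Here, with $\nu_n=\eta_n(1-\varepsilon_n)/\lambda_n\le2K\varepsilon_n$, the real-valued functions $P_n,Q_n,R_n$ are
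$$P_n=\varepsilon_n(1-\cos\psi)x_n,\qquad R_n=\nu_n(\sin\psi)x_n,$$
$$Q_n=\nu_n(1-\cos\psi)x_n-\rho_n\eta_nh_n^2\,\Phi[t_n,t_{n+1},t_n']+\rho_n\theta_n\eta_nh_n\,\Phi[t_{n+1},t_n'].$$

There is $M_0\ge1$, depending only on $K$ and $\phi$ and not on $A$, such that
$$\begin{aligned}\|P_n\|+\|Q_n\|&\le M_0b_n,&\|P_{n+1}-P_n\|+\|Q_{n+1}-Q_n\|&\le M_0b_nh_n,\\ \|R_n\|&\le M_0\sqrt{b_n},&\|R_{n+1}-R_n\|&\le M_0\sqrt{b_n}\,h_n\end{aligned}\tag{4.5}$$
for all $n$ beyond a threshold that may depend on $A$.

To see this, write each summand as $a_nX_n$, where $a_n$ is a scalar and $X_n$ is a divided difference, $(1-\cos\psi)\Phi(t_n)$ or $(\sin\psi)\Phi(t_n)$. By slowness and (4.3), $|a_{n+1}/a_n-1|\le h_n$ for large $n$. The two kinds of summand are estimated as follows, with implied constants depending only on $\phi$.

- By the Hermite–Genocchi integral formula, the divided differences are bounded Lipschitz functions of their nodes. Each node moves by at most $h_n$ when $n$ increases by one. Hence $\|X_n\|=O(1)$ and $\|X_{n+1}-X_n\|=O(h_n)$. The coefficients satisfy $|a_n|\le2Kb_n$ once $Ah_n\le1$.
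- Once $h_n\le1$, both $\Phi(t_n)$ and $\Phi(t_{n+1})$ are supported in $[t_n-1,t_n+2]$. On this interval, $1-\cos\psi\le2\psi(t_n)^2$ and $\sin\psi\le2\psi(t_n)$. So the same two bounds hold with the additional factor $\psi(t_n)^2$ or $\psi(t_n)$, respectively. The coefficients are at most $4K\varepsilon_n$, while $\varepsilon_n\psi(t_n)^2\le b_n$ and $\varepsilon_n\psi(t_n)\le\sqrt{b_n}$.

This proves (4.5). Now fix
$$L=6M_0/c_0,\qquad A=L^2+4L+1.$$
Choose $n_0$ so that, for $n\ge n_0$, all the preceding estimates hold, $\theta_n\le1$, and
$$(1-\theta_n/2+Lb_n)^2+L^2b_n\le(1-Lb_n)^2.\tag{4.6}$$
This is possible because the left side is $1-(2L+1)b_n+O(b_n^2)$.

*Step 5: nonexpansiveness.* We show that, for $m,n\ge n_0$,
$$\|w_n\|\le\|y_n\|,\qquad\|w_n-w_m\|\le\|y_n-y_m\|.\tag{4.7}$$
Since $\rho_n\ge1$, (4.4)–(4.6) give
$$\|w_n\|^2\le\big((1-\theta_n+Lb_n)^2+L^2b_n\big)\rho_n^2\le(1-Lb_n)^2\rho_n^2\le\|y_n\|^2.$$

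Let $m<n$ and $\ell=t_n-t_m$. The functions $y_n,w_n$ are supported in $[t_n-1,t_n+2]$. If $\ell>3$, then $y_n\perp y_m$ and $w_n\perp w_m$, so the second inequality in (4.7) follows from the first.

Suppose that $\ell\le3$, and put $D=\|x_n-x_m\|$. The identity
$$\|\rho_n\Phi(t)-\rho_m\Phi(t')\|^2=(\rho_n-\rho_m)^2+\rho_n\rho_m\|\Phi(t)-\Phi(t')\|^2$$
and Step 1 give $D\ge c_0\ell$. Since $0\le h_m-h_n\le h_m\le2\ell$, we have $|t_n'-t_m'|\le\ell$. The same identity and Step 1 therefore give $\|v_n-v_m\|\le D$.

As $3\kappa\ell\le1$, (4.3) implies that $b_k\le3b_m$ for $m\le k\le n$, and that
$$|\theta_n-\theta_m|\le6\kappa\ell\theta_m\le\theta_mD/4.$$
Consequently
$$\|(1-\theta_n)v_n-(1-\theta_m)v_m\|\le(1-\theta_m)D+2|\theta_n-\theta_m|\le(1-\theta_m/2)D.$$
Summing the increments in (4.5), and using $\sum_{k=m}^{n-1}h_k\le2\ell\le2D/c_0$, we get
$$\|P_n-P_m\|+\|Q_n-Q_m\|\le Lb_mD,\qquad\|R_n-R_m\|\le L\sqrt{b_m}\,D.$$
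It follows from (4.4) and (4.6) that
$$\|w_n-w_m\|^2\le\big((1-\theta_m/2+Lb_m)^2+L^2b_m\big)D^2\le(1-Lb_m)^2D^2\le\|y_n-y_m\|^2.$$

*Step 6: the initial segment and the second mapping.* The operator $T_{n,1}$ multiplies by a function with modulus at most $1$ and real part at least $\cos1$. It is therefore invertible, and its inverse does not decrease norms. For $n=n_0-1,\dots,0$, define successively
$$w_n=0,\qquad y_n=x_{n+1}/\eta_n,\qquad x_n=T_{n,1}^{-1}y_n.$$
Since $\eta_n\le1/2$, these points satisfy $\|y_n\|\ge2\rho_{n_0}$. For $m\ge n_0$ we have $\|w_m\|\le\|y_m\|\le\rho_{n_0}$, and so $\|w_n-w_m\|\le\rho_{n_0}\le\|y_n-y_m\|$. Thus (4.7) holds for all $m,n\ge0$.

By Lemma 2.4, there is a nonexpansive $T_2:H\to H$ with $T_20=0$ and $T_2y_n=w_n$ for all $n$. Then $\Omega=\{0\}$ and
$$S_nx_n=\eta_ny_n+\lambda_nw_n=x_{n+1}\qquad(n\ge0).$$
For $n_j\ge n_0$, we have $\psi\ge\omega_{n_j}/2$ on the support of $x_{n_j}$. Since $|1-e^{\mathrm i\psi}|\ge\psi/2$ and $\|x_{n_j}\|\ge1$,
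$$r(x_{n_j})\ge\|x_{n_j}-T_1x_{n_j}\|\ge\omega_{n_j}/4.$$
This proves Theorem 3.2(ii). □

**Remark 4.1.** The parameters $1-\delta_{n,i}=\frac12(n+1)^{-a}$, $a\ge0$, satisfy (a) and (c). For $a<1$, the quantity $\mu_n^2\sigma_n$ has order $n^{1-3a}$. Table 4.1 lists the resulting guarantees.

Table 4.1: Algorithm 3.1 with $1-\delta_{n,i}=\frac12(n+1)^{-a}$

| Exponent | Weak convergence to a point of $\Omega$ | Residual $r(x_n)$ |
|---|---|---|
| $0\le a<1/3$ | always | $o(n^{-(1-3a)/4})$, and this is optimal |
| $a=1/3$ | always | tends to $0$, with no universal rate |
| $1/3<a\le1$ | always | need not tend to $0$ |
| $a>1$ | may fail | need not tend to $0$ |

The parameters (1.2) behave as in the third row. For $a=0$ and $N=2$, the algorithm alternates the firmly nonexpansive mappings $(I+T_1)/2$ and $(I+T_2)/2$, so the exponent $1/4$ is sharp in that class. Example 4.1 does not decide whether it is sharp for metric projections.

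**Example 4.2.** Take $H=C=\mathbb R$, $N=2$, $T_1=T_2=-I$ and $f\equiv1$. Use the parameters of [6, Example 4.1], namely (1.2) and
$$\alpha_n=\frac1{2(n+1)},\qquad\beta_n=\frac14,\qquad\gamma_n=\frac{3n+1}{4(n+1)}.$$
Here $\Omega=\{0\}$, $F(S)=\mathbb R$ and $c_1=c_2=2$. Inequality (3.3) becomes
$$(15z-1)(z-v)\le0,\quad\forall v\in\mathbb R.$$
By Theorem 3.3, Algorithm 3.2 converges to $1/15\notin\Omega$ from every initial point. By Theorem 3.1, the same products without viscosity converge to $0$.

**Remark 4.2.** Example 4.2 satisfies all the hypotheses of [6, Theorem 3.1], which asserts convergence to the fixed point of $P_\Omega f$. The gap in that proof is that its auxiliary path $x_t$ depends on $n$ but is held fixed as $n\to\infty$. The experiments in [6] do not show the effect because $S$ is a contraction in both, so that $F(S)=\Omega$.

The asserted conclusion does hold for Algorithm 3.2 if $\Omega\ne\emptyset$, (a) holds and $\alpha_n/\mu_n\to0$. Indeed, let $z=P_\Omega f(z)$. The iterates are bounded as before, and Lemma 3.1(ii) and (3.6) give, for large $n$,
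$$\|x_{n+1}-z\|^2\le(1-(1-\tau^2)\alpha_n)\|x_n-z\|^2+\alpha_n\xi_n,$$
where, for some constant $M>0$,
$$\xi_n=2\langle f(z)-z,x_{n+1}-z\rangle-\frac{\mu_n\,r(x_n)^2}{M\alpha_n}.$$
Along any subsequence with $\xi_n\ge0$ we have $r(x_n)\to0$. On that subsequence $x_{n+1}-x_n\to0$ and all weak cluster points lie in $\Omega$. Hence $\limsup\xi_n\le0$, and Lemma 2.5 gives $x_n\to z$.

## References

[1] G. López Acedo, H.K. Xu, *Iterative methods for strict pseudo-contractions in Hilbert spaces*, Nonlinear Anal., **67**(2007), 2258-2271.

[2] J.-B. Baillon, P.L. Combettes, R. Cominetti, *Asymptotic behavior of compositions of under-relaxed nonexpansive operators*, J. Dyn. Games, **1**(2014), 331-346.

[3] H.H. Bauschke, J.M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev., **38**(1996), 367-426.

[4] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

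[5] H.H. Bauschke, T.T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491, 2026.

[6] A. Bnouhachem, Q.H. Ansari, J.-C. Yao, *Strong convergence algorithm for hierarchical fixed point problems of a finite family of nonexpansive mappings*, Fixed Point Theory, **17**(2016), 47-62.

[7] N. Buong, L.T. Duong, *An explicit iterative algorithm for a class of variational inequalities in Hilbert spaces*, J. Optim. Theory Appl., **151**(2011), 513-524.

[8] F. Cianciaruso, G. Marino, L. Muglia, Y. Yao, *On a two-step algorithm for hierarchical fixed point problems and variational inequalities*, J. Inequal. Appl., **2009**(2009), 1-13.

[9] P.L. Combettes, I. Yamada, *Compositions and convex combinations of averaged nonexpansive operators*, J. Math. Anal. Appl., **425**(2015), 55-70.

[10] R. Cominetti, J.A. Soto, J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ-Mann iterations and their connection with sums of Bernoullis*, Israel J. Math., **199**(2014), 757-772.

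[11] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22**(1975), 81-86.

[12] C.W. Groetsch, *A note on segmenting Mann iterates*, J. Math. Anal. Appl., **40**(1972), 369-372.

[13] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl., **67**(1979), 274-276.

[14] S. Reich, R. Zalas, *Polynomial estimates for the method of cyclic projections in Hilbert spaces*, Numer. Algorithms, **94**(2023); arXiv:2205.13843.

[15] F.A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math., **67**(1945), 83-93.

[16] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66**(2002), 240-256.
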